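\documentclass[twocolumn,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Memory Needed to Run a Jordan Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider algorithms built from rotations and L\"uders measurements on a
simple formally real Jordan algebra of dimension at least 4. We study the
memory needed by a device that answers the instructions one at a time and
may encode states and operations in any way, linear or not. For a special
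algebra and sufficiently long algorithms, the least Hilbert space
dimension is that of the smallest representation, even if an error of
$1/2$ in total variation is allowed. For the Albert algebra no fixed
dimension suffices: a large number $T$ of steps with error
$\epsilon\le1/2$ requires $\Theta(\log(T/\epsilon))$ qubits, an order that
classical bits already achieve. If an instrument of positive maps is added
to the operations on complex matrices, the memory stays bounded when the
maps are decomposable and is $\Theta(\log(T/\epsilon))$ qubits otherwise.
Finally, any finite dimensional convex state space that runs all
algorithms exactly, with time independent operations, holds a working
affine copy of the Jordan state space.
\end{abstract}

\section{Introduction}

Jordan algebras support most of quantum information theory, but the
machines we can build are described by complex Hilbert spaces. Is anything
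lost? Harremo\"es \cite{Har} argued from the properties of entropy and
divergence that Jordan algebras are the proper setting for quantum
algorithms, and he remarked that such algorithms can usually be
transferred to a complex Hilbert space. In this paper we determine when
the transfer is possible with bounded memory, and how the memory grows
when it is not.

If states and measurements must be encoded linearly, the answer is known.
M\"uller and Garner \cite{MG} showed that exactly the special Jordan
algebras embed in quantum theory. The Albert algebra is also excluded from
non-classical composite systems \cite{BGW}. A programmer, however, need
not respect linearity. She may store digits, several copies of a state, or
coordinates as amplitudes, and Example~\ref{ex:short} shows that such
tricks can reduce the dimension exponentially. We prove that for long
algorithms with bounded memory they achieve nothing. This gives an
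operational meaning to two algebraic notions, speciality of a Jordan
algebra and decomposability of a positive map.

For a classical memory, lower bounds of this kind go back to Hardy
\cite{Hardy} and Montina \cite{Mon}. Quantum realizations of stochastic
processes were studied by Monr\`as and Winter \cite{MW}. Fanizza,
Lumbreras and Winter \cite{FLW} found processes with a finite linear model
and no exact finite quantum model, using cones that are not semialgebraic.
We consider controlled processes. Our obstruction applies even when the
state cone consists of the positive semidefinite $3\times3$ matrices, and
it gives the right order of the number of qubits for approximate
simulation. Decomposable maps have also appeared recently in the theory of
sufficiency \cite{vLW}.

Two ideas are borrowed. The first is that convolution damps the Fourier
coefficients at large representations, as in the quasirandom groups of
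Gowers \cite{Gow}. The second is to magnify a neighborhood of a smooth
point until a sum of squares of polynomials appears, as Scheiderer
\cite{Sch} and Fawzi \cite{Faw} did to exclude exact semidefinite
representations. Here the device is made to carry out both steps itself.
Random rotations make it smooth, and measurements magnify it.

\section{State spaces and devices}

A \emph{state space} is a finite dimensional compact convex set. It
generates a cone in a vector space $V$, and the states are the positive
elements of trace 1. We use the norm
$\|v\|=\min\{\tr v_1+\tr v_2: v=v_1-v_2,\ v_i\ge0\}$, for which positive
maps that do not increase the trace are contractions.

\subsection{Jordan algebras}

Throughout, $J$ is a simple formally real Jordan algebra with
$4\le\dim J<\infty$. The lower bound excludes only $\R$ and the real
$2\times2$ matrices. The following facts can be found in \cite{FK,Jac}.

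We write $\ip ab=\tr(a\circ b)$, $|a|^2=\ip aa$, $L_ax=a\circ x$ and
$U_a=2L_a^2-L_{a^2}$. For matrices $U_ax=axa$. The state space is denoted
by $\mathcal S$, and its pure states form a compact manifold of some
dimension $m$. The identity component $K$ of the automorphism group is
compact, semisimple and transitive on the pure states. Its Lie algebra is
spanned by the maps $[L_a,L_b]$. We call the elements of $K$
\emph{rotations}.

Fix a frame $p_1,\dots,p_r$ of orthogonal pure states with sum 1. Then $J$
is the direct sum of the lines $\R p_i$ and the Peirce spaces
$J_{ij}=J_{ji}$, $i\ne j$. For $z\in J_{ij}$ we have $p_i\circ z=z/2$ and
$z^2=\frac12|z|^2(p_i+p_j)$. For distinct indices
$J_{ij}\circ J_{jk}\subseteq J_{ik}$ and $J_{ij}\circ J_{kl}=0$.

A \emph{representation} is a unital real linear map $\phi$ from $J$ to the
endomorphisms of a non-zero complex vector space such that
$\phi(a^2)=\phi(a)^2$. The Albert algebra has none. The other algebras are
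\emph{special}. Put $n_0=r$ for real and complex matrices, $n_0=2r$ for
quaternionic matrices, and $n_0=2^{\lfloor d/2\rfloor}$ for the spin
factor whose state space is the $d$-ball. There is a representation by
Hermitian matrices of size $n_0$, and every representation generates a
complex algebra isomorphic to one or two copies of $M_{n_0}(\C)$. A
representation of the complex Hermitian matrices extends to a homomorphism
of real algebras on $M_r(\C)$.

\subsection{Instruments and devices}

An \emph{instrument} is a finite family of positive linear maps, called
\emph{branches}, whose sum preserves the trace. The \emph{standard
instruments} on $J$ are the rotations and the L\"uders measurements
$(U_{\sqrt a},U_{\sqrt{1-a}})$, $0\le a\le1$. An \emph{algorithm} starts
in the state $p_1$ and applies instruments, each chosen in view of the
earlier outcomes. A \emph{path} $A$ is a sequence of instruments with
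specified outcomes. We also write $A$ for the product of its branches, so
that the probability of these outcomes is $\tr Ap_1$.

\begin{defn}
A \emph{device} for a set of instruments on $J$ consists of a state space,
an initial state $\omega$, and, for each instrument in the set, an
instrument on that state space with the same outcomes. The map that the
device applies along a path $A$ is denoted by $\hat A$. The device has
\emph{error at most $\epsilon$ at length $T$} if, for each algorithm with
at most $T$ steps, its distribution of outcomes is within $\epsilon$ of
the true one in total variation.

A \emph{quantum device of dimension $n$} uses density matrices on $\C^n$
and completely positive branches. It is given two free resources. Its maps
may depend on a \emph{clock} showing the step number, and its maps and
initial state may depend on a random \emph{seed} with finitely many
values. The least dimension of a quantum device with error at most
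$\epsilon$ at length $T$ is denoted by $n(T,\epsilon)$.
\end{defn}

No linearity, continuity or measurability is required of the assignment of
instruments. The device has no access to earlier instructions or outcomes
except through its state.

\subsection{Some implementations}

A map on $M_r(\C)$ is \emph{decomposable} if it equals
$\Lambda'+\Lambda''\circ\top$, where $\top$ is transposition and
$\Lambda',\Lambda''$ are completely positive. For $r\ge3$ there are
positive maps that are not decomposable \cite{Choi}.

\begin{prop}\label{prop:upper}
Let $T\ge1$ and $0<\epsilon\le1$.
\begin{enumerate}
\item For the standard instruments on a special algebra, $n(T,0)\le n_0$.
\item For instruments with decomposable branches on complex $r\times r$
matrices, $n(T,0)\le2r$.
\item For any set of instruments, $n(T,\epsilon)\le C(T/\epsilon)^{m/2}$
with $C$ depending only on $J$. A classical device achieves this.
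\end{enumerate}
\end{prop}
\begin{IEEEproof}
1. Store a fixed multiple of $\phi(x)$ for a Hermitian representation
$\phi$. The branch $U_{\sqrt a}$ has Kraus operator $\phi(\sqrt a)$. Since
$[L_a,L_b]$ acts as the commutator with $\frac14[\phi(a),\phi(b)]$,
rotations are given by unitaries.

2. Let the block diagonal matrix $\rho_0\oplus\rho_1$ stand for
$\rho_0+\rho_1^\top$, and put $\bar\Lambda=\top\circ\Lambda\circ\top$.
Implement $\Lambda'+\Lambda''\circ\top$ by the completely positive map
with output
$(\Lambda'\rho_0+\Lambda''\rho_1)\oplus
(\bar\Lambda''\rho_0+\bar\Lambda'\rho_1)$.

3. Put $\eta=\epsilon/T$. Choose $O(\eta^{-m/2})$ pure states, including
$p_1$, so that every pure state $x$ has a chosen state $v$ with
$1-\ip xv=\frac12|x-v|^2\le\eta/r$. If $\tr a=0$ and $a$ attains its
maximum $\lambda$ over $\mathcal S$ at $x$, then
$a\ge\lambda-r\lambda(1-x)$, so $\ip av\ge(1-\eta)\lambda$. Hence the
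convex hull $P$ of the chosen states satisfies
\begin{equation}\label{eq:poly}
(1-\eta)\mathcal S+\eta/r\subseteq P\subseteq\mathcal S .
\end{equation}
The device stores a vertex and draws the outcome with the probability
given by that vertex. If $y$ is the resulting state, it moves to a random
vertex with mean $(1-\eta)y+\eta/r$. This reproduces the system in which
the state is replaced by $1/r$ with probability $\eta$ after each step.
The error is at most $T\eta$.
\end{IEEEproof}

\begin{example}\label{ex:short}
For the spin factor of the $d$-ball, store an element $v$ of the Clifford
algebra, regarded as a vector under the trace inner product, and let it
stand for $vv^*$. Start with a multiple of $p_1$. Rotations act as
automorphisms and preserve the degree of $v$. The branch $U_{\sqrt a}$
acts by $v\mapsto\sqrt a\,v$ and raises the degree by at most 1. Therefore
$n(T,0)\le\sum_{k\le T+1}\binom dk$. For fixed $T$ this is polynomial in
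$d$, whereas $n_0$ is exponential.
\end{example}

\section{Main results}

\begin{thm}\label{thm:main}
Consider the standard instruments on $J$. There are $T_0,c,C>0$, depending
only on $J$, such that the following holds for $T\ge T_0$ and
$0<\epsilon\le1/2$.
\begin{enumerate}
\item If $J$ is special, then $n(T,\epsilon)=n_0$.
\item If $J$ is the Albert algebra, then
\[c\,(T/\epsilon)^c\le n(T,\epsilon)\le C\,(T/\epsilon)^8 .\]
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:pos}
Let $J$ be the complex Hermitian $r\times r$ matrices, and consider the
standard instruments together with one further instrument. If all its
branches are decomposable, then $n(T,0)\le2r$ for all $T$. Otherwise there
are $T_0,c,C>0$, depending on the instrument, such that for $T\ge T_0$ and
$0<\epsilon\le1/2$,
\[c\,(T/\epsilon)^c\le n(T,\epsilon)\le C\,(T/\epsilon)^{r-1}.\]
\end{thm}

In the third theorem the memory may be any state space.

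\begin{thm}\label{thm:affine}
For each $k$ and $\delta>0$ there is $C=C(J,k,\delta)$ with the following
property. Consider a device without clock or seed, for a set containing
the standard instruments, whose state space $\mathcal B$ spans a vector
space of dimension at most $M$, where $M\ge2$. If it has error at most
$M^{-C}$ at length $C$, then there is an affine map
$S:\mathcal S\to\mathcal B$ with
\begin{equation}\label{eq:affine}
|\tr\hat AS(x)-\tr Ax|\le\delta
\end{equation}
for all states $x$ and all paths $A$ of length at most $k$. If the device
is exact at all lengths, one affine map satisfies \eqref{eq:affine} with
$\delta=0$ for all paths.
\end{thm}

An affine encoding is preparation non-contextual in the sense of
\cite{Spek,MG}. Applied to complex matrices, the theorem says that a
finite dimensional theory reproducing the sequential statistics of a
quantum system always admits such an encoding of it.

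\section{Polynomials from accurate devices}

\subsection{Translations}

Let $p=p_i$, and let $J_1=\R p$, $J_{1/2}$ and $J_0$ be the eigenspaces of
$L_p$. For $z\in J_{1/2}$ put
\[X=X^i_z=L_z+2[L_z,L_p].\]
This is the part of $2L_z$ that maps $J_1\to J_{1/2}\to J_0\to0$. The map
$Y=X-X^*=4[L_z,L_p]$ generates rotations. For $0<t\le1$ the L\"uders
branch $g_t=U_{p+t(1-p)}$ multiplies the three eigenspaces by $1,t,t^2$,
and the L\"uders branch $h_t=U_{tp+1-p}$ equals $t^2g_t^{-1}$. Hence
\begin{equation}\label{eq:zoom}
t^{-2}h_t\,e^{tbY}g_t=e^{b(X-t^2X^*)},\qquad b\in\R .
\end{equation}
Letting $t\to0$ shows that the \emph{translation} $e^{X}$ is an
automorphism of the positive cone. For fixed $i$ the maps $X^i_z$ commute,
and
\begin{equation}\label{eq:chart}
e^{X^i_z}p=p+z+(z^2)_0 ,
\end{equation}
where the subscript denotes the component in $J_0$.

Call $x\ge0$ \emph{extreme} if it is a positive multiple of a pure state.
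Every extreme $x$ with $\ip px=1$ has the form \eqref{eq:chart} with
$z=x_{1/2}$. Indeed, $e^{-X^i_z}x$ is an extreme element of $p+J_0$, so it
equals $p$.

In an associative algebra $Xx=zpx+xpz$, so every representation satisfies
\begin{equation}\label{eq:assoc}
\phi(e^Xx)=(1+\phi(z)\phi(p))\,\phi(x)\,(1+\phi(p)\phi(z)).
\end{equation}
For $z\in J_{ij}$ we have $(X^i_z)^*=X^j_z$, because $L_z$ commutes with
$L_{p_i+p_j}$.

Choose a basis of each $J_{ij}=J_{ji}$. List the maps $X^i_z$, for all
ordered pairs $(i,j)$ and all basis vectors $z\in J_{ij}$, as
$X_1,\dots,X_\nu$. Let $\Gamma$ be the free product of $\nu$ copies of
$\R$. Its \emph{letters} $[b]_a$ act on $J$ as $e^{bX_a}$. For
$z\in\bigoplus_jJ_{ij}$ let $\tau^i_z\in\Gamma$ be the product, in a fixed
order, of the letters given by the coordinates of $z$. It acts as
$e^{X^i_z}$. For $0\ne z\in J_{ij}$ and $y\in J_{jk}$, with distinct
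indices,
\begin{align}
\tau^j_{-2z/|z|^2}\,\tau^i_z\,p_i&=\tfrac12|z|^2p_j,\label{eq:rel1}\\
\tau^i_{-z-2y\circ z}\,\tau^j_y\,\tau^i_z\,p_i&=p_i.\label{eq:rel2}
\end{align}
The first identity is a computation in the span of $p_i,p_j,z$, which is a
copy of the real symmetric $2\times2$ matrices. For the second, $X^j_y$
commutes with $L_{p_i}$, annihilates $p_i$ and $y\circ z$, and sends $z$
to $2y\circ z$. Thus $\tau^j_y\tau^i_zp_i$ is the element \eqref{eq:chart}
with parameter $z+2y\circ z$. By \eqref{eq:chart} and \eqref{eq:rel1},
$\Gamma$ is transitive on the extreme rays.

\begin{defn}
A vector valued function $f$ on $\Gamma$ has \emph{degree} $d$ if each
function $b\mapsto f(\alpha[b]_a\beta)$, with $\alpha,\beta\in\Gamma$, is
a polynomial of degree at most $d$.
\end{defn}

Such a function is jointly polynomial in the parameters of a word of any
fixed shape.

\subsection{Smoothing}

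Constants in the rest of this section depend only on $J$. A device has
\emph{size} $M\ge2$ if its vector space has dimension at most $M$. For a
quantum device this means $n^2\le M$. A seed is handled by making each
construction for each of its values and taking direct sums. All operator
norm estimates are uniform in the seed. If there is a clock, each factor
below uses the maps belonging to its position in the path.

\begin{lem}\label{lem:smooth}
There are $\kappa$ and $C$ with the following property. If
$\Phi_1,\dots,\Phi_\kappa$ are measurable maps from $K$ to the
contractions of a normed space of dimension at most $M$, then their
convolution $\bar\Phi$ satisfies
\[\Big\|\frac{d^3}{du^3}\bar\Phi(e^{uY})\Big\|\le CM^{\kappa+1}\]
for all $u\in\R$ and all $Y=X_a-X_a^*$.
\end{lem}
\begin{IEEEproof}
In an Auerbach basis the matrix entries of a contraction are bounded by 1.
Each of the at most $M^2$ entries of $\bar\Phi$ is then a sum of at most
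$M^{\kappa-1}$ convolutions of $\kappa$ scalar functions bounded by 1. By
Plancherel's formula, the Fourier coefficient of such a function at an
irreducible representation $\pi$ of dimension $d_\pi$ has Hilbert--Schmidt
norm at most $d_\pi^{-1/2}$. The convolution is continuous, and its
Fourier series, differentiated three times, is dominated by
\[\sum_\pi d_\pi^{\,1-\kappa/2}\,\|d\pi(Y)\|^3 .\]
If $\pi$ has highest weight $\lambda$, then $\|d\pi(Y)\|\le C|\lambda|$.
Since $K$ is semisimple, Weyl's dimension formula gives
$d_\pi\ge c|\lambda|$. The weights lie in a lattice, so this series and
those for the lower derivatives converge when $\kappa$ is large.
\end{IEEEproof}

We apply the lemma to the maps by which a device implements rotations,
after rounding each rotation measurably to a finite net in $K$. Thus
$\bar\Phi(k)$ is an average over paths of $\kappa$ rotations whose
product, before rounding, is $k$. The net may be arbitrarily fine.

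\subsection{Magnification}

Fix $X=X_a$, $0<t\le1$ and $R\ge1$. Guided by \eqref{eq:zoom} we put
\begin{align*}
\Psi^0(b)&=t^{-2}\,\hat h_t\,\bar\Phi(e^{tbY})\,\hat g_t,\\
\Psi(b)&=\Psi^0(b)+(b/R)^2\,\Psi^0(0).
\end{align*}
For $|b|\le R$ this is a positive combination of paths of length
$\kappa+2$ with total weight at most $2t^{-2}$. Apart from rounding, the
same combination acts on $J$ as
\[\psi(b)=e^{b(X-t^2X^*)}+(b/R)^2\,\mathrm{id}.\]

\begin{lem}\label{lem:zoom}
There is an operator valued polynomial $Q$ of degree at most 2 such that
\[\|\Psi(b)-Q(b)\|\le CM^CR^3t\qquad\text{for }|b|\le R.\]
For a quantum device, $Q(b)$ can be chosen completely positive for all
real $b$, with Kraus operators that are affine in $b$.
\end{lem}
\begin{IEEEproof}
Let $Q^0$ be the second order Taylor polynomial of $\Psi^0$ at 0. By
Lemma~\ref{lem:smooth} the remainder on $[-R,R]$ is at most
$\eta=CM^{\kappa+1}R^3t$. In general we take $Q=Q^0+(b/R)^2Q^0(0)$.

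In the quantum case we first add $2n^2\eta$ times the map
$\rho\mapsto(\tr\rho)1$ to $Q^0$. This changes it by $2n^3\eta$ in norm
and makes its Choi matrix positive semidefinite on $[-R,R]$. If a real
quadratic $q$ is non-negative on $[-R,R]$, then for $|b|>R$ and $u=R/b$,
\begin{multline*}
u^2\big(q(b)+(b/R)^2q(0)\big)\\
=u^2q(0)+\tfrac{1+u}2q(R)+\tfrac{1-u}2q(-R)\ge0 .
\end{multline*}
So the Choi matrix of $Q(b)$ is positive semidefinite on all of $\R$. By
the matrix Fej\'er--Riesz theorem \cite{RR}, a matrix polynomial of degree
at most 2 that is positive semidefinite on $\R$ equals $B(b)B(b)^*$ with
$B$ affine. The columns of $B$ give the Kraus operators.
\end{IEEEproof}

\subsection{Passing to the limit}

\begin{defn}
A sequence of devices, indexed by $s$, is \emph{accurate} if device $s$
has some size $M_s\ge2$ and has error at most $M_s^{-4^s}$ at length
$4^s$.
\end{defn}

The sizes may grow arbitrarily fast. We take limits along a fixed free
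ultrafilter. The ultraproduct $\mathbf V$ of the normed spaces of the
devices consists of the bounded sequences modulo those whose norms tend to
0. An ultraproduct of Hilbert spaces is a Hilbert space. For devices
without a clock, we say that $v\in\mathbf V$ \emph{encodes} $x\in J$ if it
is represented by positive elements $v_s$ such that, for each $k$,
\[\lim_s\ \sup_{A\text{ of length}\le k}|\tr\hat Av_s-\tr Ax|=0 .\]
The pairs $(v,x)$ with this property form a closed convex cone. The empty
path gives $\|v\|=\tr x$.

\begin{prop}\label{prop:limit}
Let an accurate sequence of devices be given, for sets containing the
standard instruments.
\begin{enumerate}
\item If there is no clock, there is $F:\Gamma\to\mathbf V$ of degree 2
such that $F(\gamma)$ encodes $\gamma p_1$.
\item For quantum devices there are a Hilbert space $\mathbf H$, a
function $\xi:\Gamma\to\mathbf H$ of degree 1, and operators
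$0\le E_x\le1$, indexed by the pure states, with
\[\|\xi(\gamma)\|^2=\tr\gamma p_1,\quad
\|E_x^{1/2}\xi(\gamma)\|^2=\ip x{\gamma p_1}.\]
If all dimensions are at most $n$, the algebra generated by the $E_x$
satisfies the polynomial identities of $M_n(\C)$.
\item If the quantum devices also implement an instrument with a branch
$\Lambda$, there is a Hilbert space valued function $\zeta$ on
$\Gamma\times\Gamma$, of degree 1 in each argument, with
$\|\zeta(\beta,\gamma)\|^2=\ip{\beta p_1}{\Lambda\gamma p_1}$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
Extend the list $X_1,\dots,X_\nu$ periodically. A finitely supported real
sequence $w$ defines the element $\gamma(w)=\cdots[w_2]_2[w_1]_1$ of
$\Gamma$. For device $s$ put
\[M=M_s,\quad R=s,\quad\theta=M^{-2s},\quad t_j=\theta^{3^{s-j}},\]
where $1\le j\le s$. Let $\Psi_j,\psi_j,Q_j$ be the maps constructed above
for $X_j$ and $t_j$, evaluated at $b=w_j$. Choose the net so fine that
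rounding changes the true probability of any path of length at most $4^s$
by at most $M^{-4^s}$. We fix $w$ and let $s\to\infty$.

For each $j\le s$, the product $\Psi_j\cdots\Psi_1$ is a combination of
paths of length at most $s(\kappa+2)$ with total weight at most
$2^sM^{2s3^s}$. If $A$ is a further path of bounded length, then
\begin{multline}\label{eq:faith}
|\tr\hat A\Psi_j\cdots\Psi_1\omega-\tr A\psi_j\cdots\psi_1p_1|\\
\le2^{s+1}M^{2s3^s-4^s}\to0 .
\end{multline}
We have $\psi_j=\mathrm{id}$ when $w_j=0$, and $\psi_j\to e^{w_jX_j}$ for
the finitely many other $j$. Hence $\psi_s\cdots\psi_1p_1$ tends to
$\gamma(w)p_1$. Also, the positive elements $\Psi_j\cdots\Psi_1\omega$
have traces, and therefore norms, that are bounded uniformly in $j$ and
$s$.

Next we write
\begin{multline*}
Q_s\cdots Q_1-\Psi_s\cdots\Psi_1\\
=\sum_jQ_s\cdots Q_{j+1}(Q_j-\Psi_j)\Psi_{j-1}\cdots\Psi_1 .
\end{multline*}
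For large $s$ we have $\|Q_l\|\le3t_l^{-2}$, and the scales were chosen so
that $t_j\prod_{l>j}t_l^{-2}=\theta$. By Lemma~\ref{lem:zoom} the sum
applied to $\omega$ has norm $O(s^43^sM^{C-2s})$, which tends to 0. Thus
\eqref{eq:faith} shows that the vectors $F_s(w)=Q_s\cdots Q_1\omega$ give
the probabilities of $\gamma(w)p_1$ in the limit. In case 1 they define an
element $F(w)$ that encodes $\gamma(w)p_1$ and is at most quadratic in
each $w_j$.

We claim that $F(w)$ depends only on $\gamma(w)$. Suppose that
$j\equiv j'\pmod\nu$ and that $w$ vanishes strictly between $j$ and $j'$.
Adding $b$ to $w_j$ and subtracting it from $w_{j'}$ preserves
$\gamma(w)$, and hence preserves $\|F(w)\|$. A bounded polynomial in $b$
is constant, so $F(w)$ is unchanged. Such moves reduce the word and then
bring each letter to the earliest available position. The resulting
sequence depends only on $\gamma(w)$. This proves 1.

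For 2, let $B_{j\mu}$ be the Kraus operators of $Q_j$ and put
\[\xi_s(w)=\big(B_{s\mu_s}\cdots B_{1\mu_1}\omega^{1/2}\big)_{\mu_1,\dots,\mu_s}.\]
This is a vector in a direct sum of Hilbert--Schmidt spaces, and it is
affine in each $w_j$. Let $E_{x,s}$ be the effect of the first outcome of
the device's instrument for $(U_x,U_{1-x})$ at the next step, acting by
left multiplication. Then $\|\xi_s\|^2=\tr F_s$ and
$\|E_{x,s}^{1/2}\xi_s\|^2=\tr E_{x,s}F_s$. Pass to the ultraproduct, which
preserves polynomial identities. The argument with bounded polynomials
shows that the limit depends only on $\gamma(w)$.

For 3, insert $\hat\Lambda$ after position $\nu\lfloor s/(2\nu)\rfloor$,
start a second finitely supported sequence $w'$ after it, and end with the
device's branch for $U_{p_1}$. The two extra factors are contractions with
constant Kraus operators, so the estimates are unchanged. We obtain a
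function of $\gamma(w')$ and $\gamma(w)$ with squared norm
$\ip{p_1}{\gamma(w')\Lambda\gamma(w)p_1}$. Finally, apply to the first
argument the anti-automorphism of $\Gamma$ that reverses words and
exchanges the letters of $X_a$ and $X_a^*$.
\end{IEEEproof}

\section{Quantum memory}

\subsection{Constructing a representation}

Let $\mathbf H$ be a Hilbert space. Let $\mathcal E$ be a family of pairs
$(E,a)$, with $E$ a positive operator and $a$ a positive element of $J$,
that contains $(1,1)$. For $x\ge0$ let $W_x$ be the vector space of
functions $f:\Gamma\to\mathbf H$ of degree 1 such that, for some constant
$C_f$,
\begin{equation}\label{eq:W}
\|E^{1/2}f(\alpha)\|^2\le C_f\ip a{\alpha x}
\end{equation}
for all $\alpha\in\Gamma$ and $(E,a)\in\mathcal E$. It depends only on the
ray of $x$, and $W_0=0$. The action
$(\varrho(\gamma)f)(\alpha)=f(\alpha\gamma)$ satisfies
$\varrho(\gamma)W_x=W_{\gamma x}$. We put $\mathcal W=\sum_iW_{p_i}$.

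\begin{lem}\label{lem:rep}
If $\mathcal W\ne0$, then $\mathcal W$ is invariant under $\Gamma$ and
carries a representation $\phi$ of $J$ such that
\[\varrho(\tau^i_z)=1+\phi(z)\phi(p_i).\]
The range of $\phi(p_i)$ is $W_{p_i}$, and
$\phi(x)\mathcal W\subseteq W_x$ for every pure state $x$.
\end{lem}
\begin{IEEEproof}
On functions of degree 1 we can write $\varrho([b]_a)=1+bA_a$. Suppose
that $X_a=X^i_z$ with $z\in J_{ij}$. Replace $\alpha$ by $\alpha[b]_a$ in
\eqref{eq:W}, divide by $b^2$ and let $b\to\infty$. Since
$X_a^2x=\ip{p_i}x|z|^2p_j$, the map $A_a$ sends $W_{p_i}$ into $W_{p_j}$
and annihilates $W_{p_k}$ for $k\ne i$. In particular $\mathcal W$ is
invariant.

If $f$ lies in both $W_{p_i}$ and $\sum_{k\ne i}W_{p_k}$, then every $A_a$
annihilates $f$, so $f$ is constant. By \eqref{eq:rel1} we have
$\inf_\alpha\tr\alpha p_i=0$, and \eqref{eq:W} gives $f=0$. Hence the sum
defining $\mathcal W$ is direct. Let $\Pi_i$ be the corresponding
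projections.

For $z\in\bigoplus_jJ_{ij}$ we now have $\varrho(\tau^i_z)=1+A^i(z)$ on
$\mathcal W$. Here $A^i(z)$ is linear in $z$, vanishes on $W_{p_k}$ for
$k\ne i$, and maps into $W_{p_j}$ when $z\in J_{ij}$. Let $f\in W_{p_i}$.
With $z,y$ as in \eqref{eq:rel1} and \eqref{eq:rel2}, these identities
give
\begin{align*}
f+A^i(z)f-2|z|^{-2}A^j(z)A^i(z)f&\in W_{p_j},\\
f+A^j(y)A^i(z)f-A^i(2y\circ z)f&\in W_{p_i}.
\end{align*}
Applying $\Pi_i$ to the first line and $\Pi_k$ to the second, we get
\[A^j(z)A^i(z)=\tfrac12|z|^2\Pi_i,\quad A^j(y)A^i(z)=A^i(2y\circ z).\]

Define $\phi(p_i)=\Pi_i$ and $\phi(z)=A^i(z)+A^j(z)$ for $z\in J_{ij}$.
The last display, used also with the indices reversed, gives
\[\phi(z)^2=\phi(z^2),\quad
\phi(y)\phi(z)+\phi(z)\phi(y)=2\phi(y\circ z).\]
Products involving some $p_i$, and products of Peirce spaces with disjoint
indices, are preserved because of the block structure. So $\phi$ is a
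representation, and $A^i(z)=\phi(z)\phi(p_i)$. A pure state $x$ is a
multiple of some $\gamma p_1$. By \eqref{eq:assoc} the range of $\phi(x)$
lies in $\varrho(\gamma)W_{p_1}=W_x$.
\end{IEEEproof}

\subsection{Short algorithms}

\begin{prop}\label{prop:short}
In each of the following cases there are $\ell$ and $C$, independent of
$n$, such that every quantum device of dimension $n$ has error greater
than $(2n)^{-C}$ at length $\ell$.
\begin{enumerate}
\item The standard instruments on the Albert algebra.
\item The standard instruments on a special algebra, with $n<n_0$.
\item The instruments of Theorem~\ref{thm:pos}, when some branch $\Lambda$
is not decomposable.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
Otherwise there is an accurate sequence of quantum devices, with
$M_s=(2n_s)^2$, and Proposition~\ref{prop:limit} applies. In the first two
cases let $\mathcal E$ consist of $(1,1)$ and all pairs $(E_x,x)$ and
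$(1-E_x,1-x)$. Then $\xi\in W_{p_1}$ and $\xi(1)\ne0$, so
Lemma~\ref{lem:rep} gives a representation $\phi$. In case 1 this is
already a contradiction.

In case 2, complete a pure state $x=x_1$ to a frame $x_1,\dots,x_r$. For
$f\in\mathcal W$ the function $f_k=\phi(x_k)f$ lies in $W_{x_k}$. By
\eqref{eq:W} we have $(1-E_x)f_1(1)=0$, and $E_xf_k(1)=0$ for $k>1$. Since
$f=\sum_kf_k$, it follows that
\[E_xf(1)=(\phi(x)f)(1).\]
So the operators $E_x$ define a representation on the non-zero invariant
subspace $\{f(1):f\in\mathcal W\}$. Therefore $M_{n_0}(\C)$ is a quotient
of the algebra that they generate, and it satisfies the polynomial
identities of $M_{n_0-1}(\C)$. This is impossible, because the least
degree of a polynomial identity of $M_n(\C)$ is $2n$ \cite{AL}.

In case 3 take $\mathcal E=\{(1,1)\}$. By \eqref{eq:assoc}, $\gamma$ acts
as $x\mapsto\tilde\gamma x\tilde\gamma^*$, where $\tilde\gamma$ is the
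corresponding product of elementary matrices $1+zp_i$. These generate
$SL_r(\C)$, so the first column of $\tilde\gamma$ can be any non-zero
vector. Extend $\phi$ to a real algebra homomorphism on $M_r(\C)$. Then
$\varrho(\gamma)=\phi(\tilde\gamma)$, and each $f\in W_{p_1}$ satisfies
\[f(\gamma)=(\phi(\tilde\gamma p_1)f)(1).\]
This is a real linear function of the first column of $\tilde\gamma$. The
function $\zeta$ belongs to $W_{p_1}$ in each argument. Hence there is a
real bilinear, Hilbert space valued map $B$ with
\[v^*\Lambda(uu^*)v=\|B(v,u)\|^2,\qquad u,v\in\C^r .\]
Split $B$ into four parts, each complex linear or antilinear in each
variable. Averaging over the phases of $u$ and $v$ leaves the left side
unchanged and removes the cross terms on the right. What remains is a
finite sum of terms $|v^*Du|^2$ and $|v^*D\bar u|^2$ with matrices $D$. So
$\Lambda$ is decomposable, which is a contradiction.
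\end{IEEEproof}

\subsection{Long algorithms}

\begin{lem}\label{lem:amp}
Fix $\ell$ and one of the sets of instruments in Theorems~\ref{thm:main}
and~\ref{thm:pos}. There is $C$ such that
\[n(\ell,\eta)\le n(T,1/2)\]
whenever $0<\eta<1$ and $T\ge C\eta^{-C}$.
\end{lem}
\begin{IEEEproof}
The instruments form bounded subsets of finitely many finite dimensional
spaces. Choose an $\eta$-net of cardinality polynomial in $1/\eta$. Let
$H$ be the number of sequences of $\ell$ instruments from the net, and let
$H'\ge H$ be the number of corresponding paths.

Consider $N$ rounds. Each round runs a uniformly random one of these
sequences and then resets the state to $p_1$, by measuring
$p_1,\dots,p_r$ in turn and rotating according to the result. A device
with error at most $1/2$ at length $N(\ell+r+1)$ satisfies the same bound
for this randomized algorithm, including its random choices.

Let $f_A$ be $H$ times the fraction of rounds in which the path $A$
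occurs, and take $N>4H'^3/\eta^2$. By Chebyshev's inequality, the true
system satisfies
\[|f_A-\tr Ap_1|\le\eta\quad\text{for all }A\]
with probability above $3/4$. So the device satisfies this with
probability above $1/4$.

Let $\omega_j$ be the state of the device before round $j$, conditioned on
the seed and the past, and let $\hat A_j$ be its map for $A$ in that
round. By Chebyshev's inequality for martingales, the device satisfies
\[\Big|f_A-\frac1N\sum_j\tr\hat A_j\omega_j\Big|\le\eta
\quad\text{for all }A\]
with probability above $3/4$. Fix a seed and a history for which both
displays hold.

Define a new device whose seed is a uniformly random $j$. It starts in
$\omega_j$, rounds each instruction to the net and uses the maps of round
$j$. It has the same dimension, and its error at length $\ell$ is
$O(\eta)$. Rescaling $\eta$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorems \ref{thm:main} and \ref{thm:pos}]
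The upper bounds follow from Proposition~\ref{prop:upper}, since $m=16$
for the Albert algebra and $m=2r-2$ for complex matrices. Put
$n=n(T,\epsilon)$, and suppose that one of the cases of
Proposition~\ref{prop:short} holds and that $T\ge\ell$. Then
$1/\epsilon<(2n)^C$. Lemma~\ref{lem:amp} with $\eta=(2n)^{-C}$ gives
$T<C'(2n)^{C'}$ for a constant $C'$. In cases 1 and 3 we multiply these
two inequalities. In case 2 the second inequality is impossible once
$T\ge C'(2n_0)^{C'}$.
\end{IEEEproof}

\section{Memory with a general state space}

Without Kraus operators we must work with the function $F$ of degree 2.
Let $\mathcal F$ be the space of real functions on $\Gamma$ of degree 2
with finite norm
\[\|f\|=\sup_\gamma\frac{|f(\gamma)|}{\tr\gamma p_1}.\]

\begin{lem}\label{lem:finite}
The space $\mathcal F$ is finite dimensional.
\end{lem}
\begin{IEEEproof}
The group $\Gamma$ acts on $\mathcal F$ by
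$(\lambda(\gamma)f)(\alpha)=f(\gamma^{-1}\alpha)$. Each one-parameter
group $\lambda([b]_a)$ is at most quadratic in $b$, so it equals
$e^{bD_a}$ with $D_a^3=0$.

Suppose that $\sigma\in\Gamma$ acts trivially on $J$. For $f\in\mathcal F$
the polynomial $b\mapsto f([b]_a\sigma[-b]_a\alpha)$ is bounded and hence
constant. Therefore $\lambda(\sigma)$ commutes with every $D_a$. It
follows that $\lambda(\gamma)D_a\lambda(\gamma)^{-1}$ depends only on the
image of $\gamma$ in $GL(J)$.

The image $G$ of $\Gamma$ is the connected Lie group whose Lie algebra is
spanned by the conjugates of the $X_a$. Take a basis of such conjugates
and multiply the corresponding one-parameter groups. This shows that the
words of one fixed shape cover a neighborhood of the identity in $G$. For
$\gamma$ of this shape the operators
$\lambda(\gamma)D_a\lambda(\gamma)^{-1}$ depend polynomially on the
parameters, so they span a finite dimensional space $\mathfrak l$. For
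words of any other shape they lie in $\mathfrak l$ when the parameters are
small, and hence for all parameters.

Thus $\mathfrak l$ is the span of all conjugates of the $D_a$. It is
invariant under conjugation, so it is a Lie algebra, and it has a basis of
operators with cube zero. By the Poincar\'e--Birkhoff--Witt theorem it
generates a finite dimensional unital associative algebra. This algebra
contains all $\lambda(\gamma)$. Since
$f(\gamma)=(\lambda(\gamma^{-1})f)(1)$, the space $\mathcal F$ embeds in
its dual.
\end{IEEEproof}

\begin{lem}\label{lem:linear}
For $F$ as in Proposition~\ref{prop:limit} there is a linear map
$S:J\to\mathbf V$ such that $S(x)$ encodes $x$ for all $x\ge0$.
\end{lem}
\begin{IEEEproof}
The composition of $F$ with any bounded functional lies in $\mathcal F$,
so $F\in\mathcal F\otimes\mathbf V$ by Lemma~\ref{lem:finite}. The
elements $\beta\in\Gamma$ with $\beta p_1=\chi(\beta)p_1$ for some
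$\chi(\beta)>0$ form a group. It acts isometrically on $\mathcal F$ by
$f\mapsto f(\,\cdot\,\beta)/\chi(\beta)$. Average $F$ over the compact
closure of this group of isometries.

The average has degree 2. Its value at $\gamma$ is a limit of convex
combinations of the vectors $F(\gamma\beta)/\chi(\beta)$, so it encodes
$\gamma p_1$. By invariance it has the form $S(\gamma p_1)$, where $S$ is
positively homogeneous and is defined on all extreme elements.

For each $i$ the function $z\mapsto S(\tau^i_zp_i)$ is a polynomial with
norm $\tr\tau^i_zp_i=1+|z|^2/2$. Its total degree is therefore at most 2.
The charts \eqref{eq:chart} cover the extreme rays, so $S$ is continuous.

Let $J^{(k)}$ be the range of $U_{p_k+\dots+p_r}$. We show by downward
induction that $S$ agrees with a linear map on the extreme elements of
$J^{(k)}$. For $k=r$ this is homogeneity. For
$z\in\bigoplus_{j>k}J_{kj}$ write
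\[S(p_k+z+(z^2)_0)=v_0+v_1(z)+v_2(z),\]
where $v_i$ is homogeneous of degree $i$. Replace $z$ by $bz$, divide by
$b^2$ and let $b\to\infty$. Continuity gives $v_2(z)=S((z^2)_0)$, where
$(z^2)_0\in J^{(k+1)}$ and $S(0)=0$. Hence
\[S(x)=\ip{p_k}xv_0+v_1(x_{1/2})+S(x_0)\]
for extreme $x\in J^{(k)}$ with $\ip{p_k}x>0$. The formula is trivial when
$\ip{p_k}x=0$, since then $x=x_0$. Its right side is linear by induction.
Finally, the linear extension encodes all positive elements by convexity.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:affine}]
If the first statement fails for some $k$ and $\delta$, there is an
accurate sequence of counterexamples. Represent the map of
Lemma~\ref{lem:linear} by uniformly bounded linear maps $S_s$. They
satisfy \eqref{eq:affine} with an error tending to 0, uniformly on the
compact set $\mathcal S$. It remains to make them positive and normalized.

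Fix $\eta>0$ and a polytope $P$ as in \eqref{eq:poly}. The image of each
vertex is within $o(1)$ of the positive cone. As there are finitely many
vertices, there is $v_s\ge0$ with $\tr v_s\to0$ such that $S_s+v_s\ge0$ on
$P$. The affine map
\[S'(x)=\frac{S_s((1-\eta)x+\eta/r)+v_s}{1+\eta}\]
is positive on $\mathcal S$, and for all $s$ in some set of the
ultrafilter its trace is at most 1. Then $S'(x)+(1-\tr S'(x))\omega$ maps
$\mathcal S$ affinely into the state space of the device. It differs from
$S_s$ by $O(\eta)+o(1)$, which is a contradiction when $\eta$ is small.

The exact statement follows because the affine maps
$\mathcal S\to\mathcal B$ form a compact set.
\end{IEEEproof}

\begin{cor}
Let $J'$ be any finite dimensional formally real Jordan algebra. Its state
space carries a device without clock or seed that is exact at all lengths
for the standard instruments of $J$ if and only if $J$ is isomorphic to a
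subalgebra of $J'$, not necessarily with the same unit.
\end{cor}
\begin{IEEEproof}
Let $S$ be the exact encoding, extended linearly. For any frame
$x_1,\dots,x_r$ the states $S(x_i)$ are pairwise perfectly
distinguishable, so they have orthogonal supports. Their sum $y=S(1)$ does
not depend on the frame. The linear map $U_{y^{-1/2}}S$, with the inverse
taken on the support of $y$, sends $x_i$ to the support of $S(x_i)$. By
the spectral theorem it preserves squares, and it is injective because $J$
is simple.

Conversely, let $J\subseteq J'$. The inner product of $J'$ restricts to a
multiple of that of $J$, so the orthogonal projection onto $J$ is positive
by self-duality. It does not increase the trace. Apply it before each
branch, and assign the lost trace to an arbitrary outcome and state.
\end{IEEEproof}

\section{Conclusion}

Among simple formally real Jordan algebras of dimension at least 4,
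exactly the special ones can be run indefinitely on a finite dimensional
Hilbert space, and their smallest representations are optimal. Alongside
the usual operations on complex matrices, exactly the decomposable
positive maps can be run in this way. For the Albert algebra and for
indecomposable maps, a quantum memory saves at most a constant factor in
the number of bits. Our lower bounds use compactness and do not give the
exponent $c$. It would be interesting to know whether the classical
exponent 8 for the Albert algebra can be improved by a quantum memory at
all.

\end{document}
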